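# When Does a Source-Seeking Formation Enclose the Source? Admissible Fields and Minimal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibria of Laplacian-coupled formations in which some agents, called informed, follow the gradient of an unknown strongly convex field. The question is whether the source ends up in the convex hull of the informed agents. This holds for every formation if and only if the field is a function of a norm centered at the source, and in dimension $d\ge3$ the norm must come from an inner product. We then determine how large a network must be to enclose the source of every field with curvature between $1$ and $\kappa$. Counting agents and edges, the minimal size is of exact order $\kappa^{1-2^{1-d}}$, which is $\kappa^{1/2}$ in the plane and $\kappa^{3/4}$ in space. In the plane, unlimited edges and non-informed agents reduce the required number of informed agents by at most a logarithmic factor.

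**Index Terms:** cooperative control, source seeking, formation control, convex analysis.

## I. Introduction

A group of vehicles can search for the minimizer (source) of a scalar field by adding gradient forces to a formation control law. Datar, Hespe and Werner [1] certify exponential convergence of such dynamics using integral quadratic constraints. If several agents are informed, the formation keeps them apart, and typically none of them stops at the source. It is then desirable that they surround it, so that their final positions delimit a region known to contain it.

This enclosure property holds for quadratic and for radially symmetric fields [1, Lemma 4], and a non-smooth counterexample is sketched in [1, Remark 7]. The convergence certificate, in contrast, covers a whole class of strongly convex fields. We ask whether the formation can be chosen so that enclosure also holds on the whole class, and how large it then has to be.

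### A. Related Work and Contributions

The geometry of source-seeking formations is usually chosen for accurate gradient estimation [2], [3]. Here gradients are exact, and the difficulty lies in the equilibrium itself.

Convex hull properties are classical in location theory. For every planar norm, the sum of distances to given points has a minimizer in their convex hull [4]. In higher dimensions, such properties characterize inner product spaces [5], already for three points [6], [7]; see also [8]. These works need no smoothness, but they assume that the cost is built from a norm. The possible minimizers of sums of unknown strongly convex functions are described in [9], [10], where the summands are unrelated and no coupling is designed. We know of no earlier bound on the size of an enclosing network.

The proofs use several existing ideas: Kron reduction [11], squared distances to convex sets as worst-case functions [12], monotonicity of minimizers of submodular functions [13], and unions of lattices that meet thin convex sets [14].

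The contributions are as follows.

1. Theorem 1 identifies all fields whose source is enclosed by every formation. Symmetry and homothety of the level sets are conclusions rather than hypotheses.
2. Theorem 4, the main result, gives the minimal size of a robustly enclosing network in every dimension, up to a constant factor. Corollary 5 shows that for $d\ge3$ this size cannot be reached with bounded degrees.
3. Lemma 6 and Theorem 7 give the minimal number of informed agents in the plane, up to a logarithmic factor.

## II. Notation

The Euclidean norm is $\|\cdot\|$. The class $\mathcal S(m,L)$, $0<m\le L$, consists of the $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. Throughout, $d\ge2$ and $\nu=d-1$. The symbols $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

A graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and, unless stated otherwise, unweighted. Its Laplacian is $\mathcal L$. Matrices indexed by agents act on families of vectors by $(Pz)_i=\sum_jP_{ij}z_j$. Inequalities between vectors are entrywise. The polar of a set $\Omega$ is $\Omega^\circ=\{a: a^Ts\le1\ \forall s\in\Omega\}$.

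## III. Problem Setup

A *design* is a triple $(\mathcal G,\mathcal V_l,r)$ consisting of a graph, a set $\mathcal V_l\subseteq\mathcal V$ of $n$ informed agents, and references $r_i\in\mathbb R^d$. Under the condition of [1, Theorem 10], the vehicle positions in a field $\psi$ converge to the unique minimizer $z$ of

$$f(y)=\tfrac12(y-r)^T(\mathcal L\otimes I_d)(y-r)+\sum_{i\in\mathcal V_l}\psi(y_i).\tag{1}$$

The vehicle model does not affect $z$ and plays no further role.

**Assumption 1.** The field $\psi$ belongs to $\mathcal S(m,L)$, its source is $y_{\rm opt}=0$, and $\psi(0)=0$.

**Assumption 2.** The graph is connected, and the references of the informed agents are not all equal.

The normalization in Assumption 1 is harmless because $\mathcal L\mathbf 1=0$. Equal references would put all informed agents on the source itself. Both assumptions are in force below.

**Definition 1.** A design *encloses the source* of $\psi$ if $0\in\operatorname{conv}\{z_i:i\in\mathcal V_l\}$. Its *size* is $|\mathcal V|+|\mathcal E|$.

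### A. Enclosure by Arbitrary Designs

**Problem 1.** Characterize the fields whose source is enclosed by every design.

### B. Enclosure in Uncertain Fields

**Problem 2.** Determine the smallest size $N_d(\kappa)$ of a design that encloses the source of every $\psi\in\mathcal S(1,\kappa)$.

*Remark 1.* Dividing (1) by $w$ shows that Problem 2 also covers $\mathcal S(w,w\kappa)$ when all edges carry the gain $w$.

## IV. Analysis: Admissible Fields (Problem 1)

Adding the equations $\nabla f(z)=0$ over all agents gives

$$\sum_{i\in\mathcal V_l}\nabla\psi(z_i)=0.\tag{2}$$

Conversely, any three points satisfying (2) form the equilibrium of a triangle. If all such triples enclose the source, Cauchy's functional equation forces $\nabla\psi$ to map hyperplanes through the origin to hyperplanes. This leads to the following result.

**Theorem 1.** *The following statements are equivalent:*

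1. *Every design encloses the source of $\psi$.*
2. *Every design consisting of three informed, mutually adjacent agents encloses the source of $\psi$.*
3. *There are an increasing function $\psi_r$ and a norm $|\cdot|_*$ with $\psi(y)=\psi_r(|y|_*)$. If $d\ge3$, this norm comes from an inner product.*

*Proof.* See Appendix B.

*Remark 2.* The proof that 3) implies 1) uses only (2). It therefore applies to the equilibria of any differentiable translation-invariant interaction, including flocking potentials.

## V. Analysis: Minimal Networks (Problem 2)

For $\kappa\ge2$, define the scales $\varepsilon_j=\kappa^{-2^{j-\nu}}$, $j=0,\dots,\nu$. They satisfy

$$\varepsilon_{j+1}=\varepsilon_j^2,\qquad \varepsilon_\nu=1/\kappa,\qquad \varepsilon_0\cdots\varepsilon_{j-1}=\varepsilon_j/\varepsilon_0.\tag{3}$$

### A. A Necessary Condition

Consider a field that is steep outside a cone with apex at the source. It pushes the formation into the cone. An agent can stay behind the source only if it is driven nearly along the axis, and the permitted angle depends on its degree. Orienting the cone at random gives the next lemma.

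**Lemma 2.** *Let $\kappa\ge2$, and let a design enclose the source of every $\psi\in\mathcal S(1,\kappa)$. Put $k_i=\min\{n,1+\deg i\}$. Then, for all $\theta_1,\dots,\theta_\nu\in(0,1]$,*

$$\sum_{i\in\mathcal V_l}\ \prod_{l=1}^{\nu}\min\Big\{1,\ \theta_l+\frac{k_i}{\kappa\theta_l}\Big\}\ge c.\tag{4}$$

*Proof.* See Appendix B.

### B. A Matching Construction

Imagine an agent tied to the source by a spring of stiffness $k$ and driven by a constant force. The next lemma exhibits an ellipsoid of forces that move it into a prescribed half-space. Only $d$ shapes of ellipsoid are needed, whatever the field.

**Lemma 3.** *Let $\varphi\in\mathcal S(1/\kappa,1)$ have minimum $\varphi(0)=0$, and let $\|e\|=1$. There exist $j\in\{0,\dots,\nu\}$ and a solid ellipsoid $O_*\subset\{y:\|y\|\le4\}$ with semi-axes*

$$\tfrac1{4\nu}\,(\varepsilon_0,\dots,\varepsilon_{j-1},1,\dots,1)\in\mathbb R^d\tag{5}$$

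*such that, for every $k\ge\varepsilon_j$, the inclusion $\nabla\varphi(z)+kz\in O_*$ implies $e^Tz>0$.*

*Proof.* See Appendix B.

By Lemma 10 in Appendix A and (3), there is a finite set $B_j=-B_j$ in the ball $\{\|y\|\le5\}$ that meets every ellipsoid of shape (5) in this ball, with $|B_j|\le C\varepsilon_0/\varepsilon_j$. Put

$$w_j=\lceil\kappa\varepsilon_j\rceil\le 2\kappa\varepsilon_j,\qquad M=\max_jw_j|B_j|\le C\kappa\varepsilon_0.\tag{6}$$

Since the source is unknown, the springs are attached to hubs, which many other agents hold close to it.

**Definition 2.** The *hub design* has $d$ hubs $j=0,\dots,\nu$, connected in a path. Hub $j$ has $20M$ leaves, called anchors, and one scout for each $\beta\in B_j$. Each scout is joined to its hub by $2w_j$ paths of length two with distinct non-informed midpoints. All other agents are informed. Scout $\beta$ has reference $\kappa\beta/w_j$, and all other references are zero.

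**Theorem 4.** *For every $d\ge2$ and $\kappa\ge2$,*

$$c\,\kappa^{1-2^{1-d}}\le N_d(\kappa)\le C\,\kappa^{1-2^{1-d}}.$$

*The hub design attains the upper bound, and it places the source in the interior of the convex hull.*

*Proof.* See Appendix B.

**Corollary 5.** *Under the hypotheses of Lemma 2, $n\ge c\kappa^{(d-1)/(d+1)}$. If the informed agents have degree at most $d_{\max}$, then $n\ge c\,(\kappa/(1+d_{\max}))^{(d-1)/2}$.*

*Proof.* Let $k=\max_ik_i$. If $k\le\kappa$, taking $\theta_l=\sqrt{k/\kappa}$ in (4) gives $n\ge c(\kappa/k)^{\nu/2}$. This inequality is trivial for $k>\kappa$. Now use $k\le n$ or $k\le1+d_{\max}$. ∎

In particular, bounded-degree networks in $\mathbb R^3$ need at least $c\kappa$ agents, while the hub design needs only $C\kappa^{3/4}$.

### C. Informed Agents in the Plane

In the plane, a cycle already has the optimal order. In this subsection $m$ is arbitrary and $\kappa=L/m\ge2$.

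**Lemma 6.** *Let $d=2$, and let the informed references form a regular $n$-gon. Join consecutive informed agents by paths of $\ell\ge1$ edges with non-informed inner nodes. If*

$$n>\pi\Big(1+\frac4{m\ell}\Big)\frac{\kappa+1}{2\sqrt\kappa},\tag{7}$$

*then the source of every $\psi\in\mathcal S(m,L)$ is enclosed.*

*Proof.* See Appendix B.

One might hope to save gradient sensors by using a more elaborate graph, a possibility that Corollary 5 leaves open. The next theorem limits the saving to a logarithm. Its proof adds to the cone a variable sideways force, which moves all agents monotonically past the apex.

**Theorem 7.** *Let $d=2$. If a design, with arbitrary positive edge weights, encloses the source of every $\psi\in\mathcal S(m,L)$, then $n(1+\log4n)\ge c\sqrt\kappa$. Hence the minimal number of informed agents lies between $c\sqrt\kappa/\log\kappa$ and $\frac\pi2\sqrt\kappa+3$.*

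*Proof.* See Appendix B.

## VI. Examples

### A. An Equilateral Triangle That Misses the Source

Let $\psi(y)=\frac12\|y\|^2+\operatorname{dist}(y,[0,\infty)^2)^2$, which belongs to $\mathcal S(1,3)$. Put $a=\frac92-2\sqrt3\approx1.036$ and

$$z_1=(a,-1),\qquad z_2=(-1,a),\qquad z_3=(3-a,3-a).$$

These points satisfy (2). They form the equilibrium of three informed, mutually adjacent agents with references $r_i=z_i+\frac13\nabla\psi(z_i)$, and these references form an equilateral triangle. Each $z_i$ has a positive coordinate sum, so the source is not enclosed.

### B. Fields in $\mathcal S(1,100)$

By (7), a cycle of $80$ informed agents encloses the source of every planar field in $\mathcal S(1,100)$. With sufficiently long relay paths, or equivalently a sufficiently small coupling gain, $16$ informed agents suffice.

## VII. Conclusions

Enclosure is automatic only for fields that are functions of a norm, with ellipsoidal level sets when $d\ge3$. On the full class $\mathcal S(1,\kappa)$ it can be enforced by design, and the necessary network size has exact order $\kappa^{1-2^{1-d}}$. The constants have not been optimized. If only informed agents are counted, a logarithmic gap remains in the plane, and for $d\ge3$ our bounds place the exponent between $(d-1)/(d+1)$ and $1-2^{1-d}$.

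## Appendix

### A. Supporting Lemmas

Let $\Lambda$ be the Schur complement of $\mathcal L$ obtained by eliminating the non-informed agents. It is the Laplacian of a connected weighted graph on $\mathcal V_l$, and $\Lambda_{ii}\le\deg i$ [11]. In particular, a path of $\ell$ edges through non-informed agents acts as one edge of weight $1/\ell$.

From now on, agent indices range over $\mathcal V_l$. The equilibrium equation becomes

$$\nabla\psi(z_i)+(\Lambda z)_i=b_i,\qquad b=\Lambda r.\tag{8}$$

Put $P=(I+\Lambda)^{-1}$ and $\zeta=Pb$. Given an orthonormal frame, we write points as $(t,s^1,\dots,s^\nu)$ and label the components of $\zeta_i$ and $b_i$ by superscripts $0,\dots,\nu$.

**Lemma 8.**

1. *$P$ is symmetric with positive entries, $P\mathbf 1=\mathbf 1$, and $1/P_{ii}\le\min\{n,1+\Lambda_{ii}\}$.*
2. *Let $t=\zeta^0+P\omega$ with $\omega\ge0$. If $t_i>0$ whenever $\zeta_i\ne0$, then $t_i>0$ for all $i$.*

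*Proof.* The matrix $I+\Lambda$ is a symmetric irreducible nonsingular M-matrix that fixes $\mathbf 1$. Moreover, $P\succeq\mathbf 1\mathbf 1^T/n$, and $P_{ii}(P^{-1})_{ii}\ge1$ by Cauchy–Schwarz. This gives 1).

By Assumption 2, $\zeta\ne0$, and clearly $\sum_i\zeta_i=0$. If $\omega=0$ in 2), then $t$ would be non-negative and non-zero with sum zero. Hence $\omega\neq0$, and $t_i=(P\omega)_i>0$ whenever $\zeta_i=0$. ∎

**Lemma 9.** *For $K>0$ and $\theta_l\in(0,1]$, let $\mathcal C=\{t\ge\sum_l\theta_l|s^l|\}$ and $h=\frac K2\operatorname{dist}(\cdot,\mathcal C)^2$. Then $h$ is convex with $K$-Lipschitz gradient, and $-\nabla h=(\lambda,F^1,\dots,F^\nu)$ satisfies*

$$|F^l|\le\theta_l\lambda,\qquad \sum_l\theta_l|s^l|-t\le d\lambda/K.\tag{9}$$

*Proof.* Convexity and smoothness are standard, as is the formula $-\nabla h(y)=K(\operatorname{proj}_{\mathcal C}y-y)$. This vector has non-negative inner product with all elements of $\mathcal C$. Testing it on the elements with $t=\theta_l$, $s^l=\pm1$ and all other coordinates zero gives the first inequality.

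Consequently, $K\operatorname{dist}(y,\mathcal C)=\|\nabla h(y)\|\le\sqrt d\,\lambda$. The second inequality follows because $\sum_l\theta_l|s^l|-t$ is $\sqrt d$-Lipschitz and non-positive on $\mathcal C$. ∎

**Lemma 10.** *Let $1\ge\rho_1\ge\dots\ge\rho_d>0$. The union of the coordinate permutations of the lattice $\prod_l(\rho_l/d)\mathbb Z$ meets every solid ellipsoid with semi-axes $\rho_l$. It has at most $C/\prod_l\rho_l$ points of norm at most $5$.*

*Proof.* The count is immediate. Write the ellipsoid as $\{x+A\xi:\|\xi\|\le1\}$, where $A$ has singular values $\rho_l$. Apply Gram–Schmidt to the rows of $A$, always selecting a row with the largest residual.

At step $l$, the matrix of residuals differs from $A$ by a matrix of rank at most $l-1$. Its spectral norm is thus at least $\rho_l$, and the selected residual has length at least $\rho_l/\sqrt d$. After permuting coordinates and transforming $\xi$ orthogonally, we may therefore assume that $A$ is lower triangular with $A_{ll}\ge\rho_l/\sqrt d$.

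Now choose $\xi_1,\dots,\xi_d\in[-1/\sqrt d,1/\sqrt d]$ successively so that $(x+A\xi)_l\in(\rho_l/d)\mathbb Z$. ∎

### B. Proofs

#### Proof of Theorem 1

Clearly 1) implies 2).

*2) implies 3).* The map $\nabla\psi$ is a homeomorphism of $\mathbb R^d$ whose inverse $T$ is strongly monotone. Given $p_1+p_2+p_3=0$, the points $z_i=T(p_i)$ solve (8) for the triangle graph with $r_i=z_i+p_i/3$. Hence their convex hull contains $0$. (If the $r_i$ coincide, all $z_i$ vanish.)

Fix a unit vector $e$. For $w\in e^\perp$, the function $\tau\mapsto e^TT(w+\tau e)$ is strictly increasing and has a unique zero $\gamma(w)$. This zero depends continuously on $w$, and $\gamma(0)=0$.

Suppose $w_1+w_2+w_3=0$ and $\sum_i\gamma(w_i)=3\delta\ne0$. Then the vectors $p_i=w_i+(\gamma(w_i)-\delta)e$ sum to zero, while all $e^TT(p_i)$ have the same strict sign. This is impossible. Thus $\gamma$ is additive and continuous, hence linear, and $\nabla\psi$ maps $e^\perp$ onto a hyperplane.

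Taking intersections, $\nabla\psi$ maps subspaces onto subspaces. It preserves their dimensions, since it maps a complete flag to a strictly increasing chain. In particular, $\nabla\psi(\tau y)$ is parallel to $\nabla\psi(y)$ for all real $\tau\neq0$.

It follows that $y\mapsto\psi(\tau y)$ has zero tangential derivative on the connected $C^1$ hypersurface $S=\{\psi=1\}$, and is therefore constant on $S$. Every ray from $0$ meets every positive level set exactly once. So these level sets are the dilates of $S$, and $-S$ is one of them. Comparing diameters gives $-S=S$. Therefore $\psi=\psi_r(|\cdot|_*)$ for the norm with unit sphere $S$.

Now let $d\ge3$. The fundamental theorem of projective geometry [16] states that a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by an invertible linear map. Hence $\nabla\psi(y)=a(y)Qy$ for $y\neq0$, where the scalar $a$ is continuous and nowhere zero. We may take $a>0$, so that $y^TQy>0$. Euler's identity gives

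$$\nabla\log|y|_*=\frac{Qy}{y^TQy}.$$

Let $Q_s$ and $Q_a$ be the symmetric and skew parts of $Q$. Subtracting the gradient of $\frac12\log y^TQy$ shows that $Q_ay/(y^TQy)$ is a gradient. For $Q_s$-orthonormal $v_1,v_2$, its integral along the closed curve $v_1\cos\tau+v_2\sin\tau$ is $2\pi v_2^TQ_av_1$, and this must vanish. Thus $Q_a=0$, and $|y|_*$ is a multiple of $\sqrt{y^TQy}$.

*3) implies 1).* If $|y|_*^2=y^TQy$, then $\nabla\psi(z_i)=a_iQz_i$ with $a_i>0$, and (2) gives $\sum_ia_iz_i=0$.

If $d=2$, let $H$ be a line through $0$. The level sets are symmetric and homothetic, so $\nabla\psi$ maps $H$ into a line $H'$ through $0$. It maps $H$ onto $H'$ by continuity and strong monotonicity. Being a homeomorphism, it maps each open side of $H$ into an open side of $H'$. By (2), the $z_i$ cannot all lie on one open side of $H$. ∎

#### Proof of Lemma 2

Choose an orthonormal frame and let $\psi=\frac12\|\cdot\|^2+h$, with $h$ from Lemma 9 and $K=\kappa-1\ge\kappa/2$. Then $\psi\in\mathcal S(1,\kappa)$, and (8) reads

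$$t=\zeta^0+P\lambda,\qquad s^l=\zeta^l+PF^l.$$

Suppose $\zeta_i\ne0$ and $t_i\le0$. Then $(P\lambda)_i\le\|\zeta_i\|$, so $\lambda_i\le k_i\|\zeta_i\|$ by Lemma 8. Using (9), we obtain for every $l\ge1$

$$|\zeta_i^l|\le|s_i^l|+\theta_l(P\lambda)_i\le2d\Big(\theta_l+\frac{k_i}{\kappa\theta_l}\Big)\|\zeta_i\|.\tag{10}$$

The vector $\zeta_i$ does not depend on the frame. For a uniformly random frame, its normalized coordinate vector is therefore uniform on the sphere. The probability of (10) is the relative volume of a sector of the unit ball. Enclosing this sector in a coordinate box bounds the probability by $C$ times the $i$th summand of (4).

If the sum in (4) were less than $1/C$, some frame would give $t_i>0$ whenever $\zeta_i\ne0$. By Lemma 8, all $t_i$ would be positive, contradicting enclosure. ∎

#### Proof of Lemma 3

Let $\Omega=\{s\in e^\perp:\varphi(s)\le1\}$, and take polars within $e^\perp$. The convex body $\Omega$ contains the unit ball of $e^\perp$, so $\Omega^\circ$ lies in that ball. We first show that $e^Tz>0$ whenever $k>0$ and

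$$\nabla\varphi(z)+kz=\tau e+a+kx,\qquad \tau\ge2,\quad a\in\tfrac12\Omega^\circ,\quad x\in\tfrac12(\Omega\cap-\Omega).\tag{11}$$

Let $s$ minimize $\varphi(s)-a^Ts+\frac k2\|s-x\|^2$ on $e^\perp$. Comparison with $x$ gives

$$\varphi(s)-a^Ts\le\varphi(x)-a^Tx\le\tfrac12+\tfrac14.$$

If $\varphi(s)>1$, then $s/\varphi(s)\in\Omega$ by convexity, so $a^Ts\le\varphi(s)/2$. In all cases, therefore, $\varphi(s)\le3/2$. Smoothness yields $\|\nabla\varphi(s)\|^2\le2\varphi(s)\le3$.

The optimality condition for $s$ is

$$\nabla\varphi(s)+ks=\tau'e+a+kx,\qquad \tau'=e^T\nabla\varphi(s)<2.$$

Subtracting this from (11) and using strict monotonicity gives $(\tau-\tau')e^T(z-s)>0$. Thus $e^Tz>0$.

By John's theorem [15], the $\nu$-dimensional convex body $\Omega^\circ$ satisfies $a_0+O\subseteq\Omega^\circ\subseteq a_0+\nu O$ for some point $a_0$ and some ellipsoid $O$ centered at the origin. Since $0\in\Omega^\circ$, we have $\Omega^\circ\subseteq2\nu O$, and hence $O^\circ/(2\nu)\subseteq\Omega\cap-\Omega$. The vectors $a+kx$ allowed in (11) thus include

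$$\tfrac12a_0+\tfrac1{4\nu}(O+kO^\circ).$$

Let $\rho_1\ge\dots\ge\rho_\nu$ be the semi-axes of $O$. Let $j\geq0$ be the first index with $\rho_{j+1}\le\varepsilon_j$, and put $j=\nu$ if there is none. For $l\le j$ we have $\rho_l>\varepsilon_{l-1}$. For $l>j$ and $k\ge\varepsilon_j$, the semi-axis $k/\rho_l$ of $kO^\circ$ is at least $1$.

Thus $O+kO^\circ$ contains the coaxial ellipsoid with semi-axes $\varepsilon_0,\dots,\varepsilon_{j-1},1,\dots,1$. Letting $\tau$ vary around $3$ gives an ellipsoid $O_*$ of shape (5), centered at $3e+a_0/2$ and independent of $k$. Its points have norm at most $3+\frac12+\frac14<4$. ∎

#### Proof of Theorem 4

*Lower bound.* Take $\theta_l=\varepsilon_{l-1}$ in Lemma 2, and put $x=k_i/\kappa\ge\varepsilon_\nu$. We claim that the $i$th summand of (4) is at most $2^\nu x/\varepsilon_0$. This is clear for $x\ge\varepsilon_0$.

Otherwise, $\varepsilon_j\le x<\varepsilon_{j-1}$ for some $j\in\{1,\dots,\nu\}$. For $l<j$ we have $x\le\theta_l^2$, so the $l$th factor is at most $2\varepsilon_{l-1}$. Since $x\ge\theta_j^2$, the $j$th factor is at most $2x/\varepsilon_{j-1}$. The remaining factors are at most $1$, and (3) proves the claim. Consequently,

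$$|\mathcal V|+2|\mathcal E|\ge\sum_ik_i\ge c\kappa\varepsilon_0=c\kappa^{1-2^{1-d}}.$$

*Upper bound.* By (6), the hub design has size at most $C\kappa\varepsilon_0$. Fix $\psi\in\mathcal S(1,\kappa)$, and let $y_j$ be the equilibrium position of hub $j$. Its anchors solve the same strongly monotone equation and so share a position $x_j$. With $z_\beta$ denoting its scouts, and using $\sum_{\beta\in B_j}\beta=0$, equation (8) becomes

$$\nabla\psi(x_j)+x_j=y_j,\qquad \nabla\psi(z_\beta)+w_jz_\beta=\kappa\beta+w_jy_j,\tag{12}$$

$$\nabla\psi(y_j)+20M(y_j-x_j)+\sum_{\beta\in B_j}w_j(y_j-z_\beta)+\sum_{|j'-j|=1}(y_j-y_{j'})=0.\tag{13}$$

Since $y^T\nabla\psi(y)\ge\|y\|^2$, (12) gives

$$\|x_j\|\le\tfrac12\|y_j\|,\qquad w_j\|z_\beta\|\le5\kappa+w_j\|y_j\|.$$

Taking the inner product of (13) with $y_j$ then yields

$$10M\|y_j\|\le5\kappa|B_j|+2\max_{j'}\|y_{j'}\|.$$

As $|B_j|\le M$, this first implies $\max_j\|y_j\|\le\kappa$. Multiplying the same inequality by $w_j$ and using $w_j\le w_j|B_j|\le M$ gives $w_j\|y_j\|\le\kappa$.

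Given a unit vector $e$, apply Lemma 3 to $\varphi=\psi/\kappa$ to obtain $j$ and $O_*$. Put $k=w_j/\kappa\ge\varepsilon_j$. Since $\|ky_j\|\le1$, the ellipsoid $O_*-ky_j$ lies in the ball of radius $5$ and so contains some $\beta\in B_j$. By (12),

$$\nabla\varphi(z_\beta)+kz_\beta=\beta+ky_j\in O_*,$$

and hence $e^Tz_\beta>0$. Since $e$ was arbitrary, the source is an interior point of the convex hull. ∎

#### Proof of Lemma 6

Here $\Lambda$ is the cycle Laplacian divided by $\ell$, so the $b_i$ form a regular polygon centered at $0$. Rescaling space preserves $\mathcal S(m,L)$, so we may assume $\|b_i\|=1$.

Subtract consecutive equations in (8). At an index maximizing $\|z_{i+1}-z_i\|$, take the inner product with $z_{i+1}-z_i$. The Laplacian term is non-negative there, which gives $m\max_i\|z_{i+1}-z_i\|\le2\pi/n$. By (8), $\|\nabla\psi(z_i)-b_i\|\le4\pi/(m\ell n)$ for all $i$.

Define $\vartheta\in(0,\pi/2)$ by $\cos\vartheta=2\sqrt\kappa/(\kappa+1)$. Given a unit vector $e$, choose $i$ with $\|b_i-e\|\le\pi/n$, and put $p=\nabla\psi(z_i)$. Condition (7) gives $\|p-e\|<\cos\vartheta$. Thus $p\ne0$, and its angle with $e$ is less than $\pi/2-\vartheta$.

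The standard sector inequality $(p-mz_i)^T(Lz_i-p)\ge0$ gives

$$(m+L)p^Tz_i\ge\|p\|^2+mL\|z_i\|^2\ge2\sqrt{mL}\,\|p\|\|z_i\|.$$

The angle between $p$ and $z_i$ is therefore at most $\vartheta$, and $e^Tz_i>0$. ∎

#### Proof of Theorem 7

The upper bound is Lemma 6 with large $\ell$. For the lower bound we may assume $\kappa\ge6$. Dividing (8) by $3m$ rescales $\Lambda$ and $b$ and turns the class into $\mathcal S(\frac13,1+K)$, where $K=\kappa/3-1$. Define $P$ and $\zeta$ after this rescaling, and put $\theta=K^{-1/2}$.

*Step 1: choice of frame.* Let $\gamma_i=|\zeta_i^1|/\|\zeta_i\|$, with $\gamma_i=1$ if $\zeta_i=0$. For a random frame, $\Pr(\gamma_i<x)\le x$. Hence all $\gamma_i\ge1/(4n)$ with probability at least $3/4$, and $\mathbb E\min\{1/\gamma_i,4n\}\le1+\log4n$. By Markov's inequality, we can fix a frame $(t,s)$ with

$$\Gamma:=\sum_i1/\gamma_i\le2n(1+\log4n).$$

It suffices to show that enclosure fails for some field if $\theta\Gamma<1/612$. Assume this inequality. It implies $\theta\|\zeta_i\|\le|\zeta_i^1|/4$ for all $i$.

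*Step 2: a monotone family.* Put $u=(s+t)/\sqrt2$ and $v=(s-t)/\sqrt2$. For $\sigma\in[0,\frac13]$, let $\chi_\sigma(x)=x/3+\sigma|x|$ and

$$g_\sigma=\int_0^u\chi_\sigma+\int_0^v\chi_\sigma,\qquad \psi_\sigma=\tfrac12\|\cdot\|^2-g_\sigma+h,$$

where $h$ is the function of Lemma 9 with $\theta_1=\theta$. The slopes of $\chi_\sigma$ lie in $[0,\frac23]$, so $\psi_\sigma\in\mathcal S(\frac13,1+K)$, and its source is $0$. Let $z(\sigma)$ minimize

$$J_\sigma(z)=\sum_i\Big(\psi_\sigma(z_i)+\tfrac12z_i^T(\Lambda z)_i-b_i^Tz_i\Big)\quad\text{subject to } t_i\ge0\text{ for all } i.$$

The function $h$ is $C^1$ and piecewise quadratic. Its Hessians are $0$, $KI$, and positive multiples of $aa^T$, where $a=(1\pm\theta,-1\pm\theta)$ in the coordinates $(u,v)$. Their off-diagonal entries are non-positive, as are those of $\Lambda$. So $J_\sigma$ is submodular in the variables $u_i,v_i$.

The feasible set $\{u_i\ge v_i\}$ is closed under entrywise minimum $\wedge$ and maximum $\vee$ in these variables. For $\sigma<\sigma'$, the function $J_\sigma-J_{\sigma'}$ is increasing. Therefore

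$$J_\sigma(z\wedge z')+J_{\sigma'}(z\vee z')\le J_\sigma(z)+J_{\sigma'}(z').$$

By uniqueness of the minimizers, all $u_i(\sigma)$ and $v_i(\sigma)$ are non-decreasing. This is the argument of [13].

Define

$$\Phi_i=\sum_jP_{ij}\,\partial_sg_\sigma(z_j),\qquad W_i=\sum_jP_{ij}\|z_j\|.$$

Since $\partial_sg_\sigma=(\chi_\sigma(u)+\chi_\sigma(v))/\sqrt2$ and $\chi_{\sigma'}$ is non-decreasing,

$$|\Phi_i|\le W_i,\qquad \Phi_i(\sigma')-\Phi_i(\sigma)\ge(\sigma'-\sigma)W_i(\sigma)/\sqrt2.\tag{14}$$

*Step 3: bounds independent of $\sigma$.* The optimality conditions give $t=\zeta^0+P\omega$ and $s=\zeta^1+\Phi+PF^1$. Here $\omega_i$ is the sum of $\lambda_i$, the term $\partial_tg_\sigma(z_i)\ge0$, and a non-negative Lagrange multiplier. Thus $\omega\ge\lambda\ge0$, and (9) yields

$$|\zeta_i^1+\Phi_i|\le|s_i|+\theta(t_i+\|\zeta_i\|).\tag{15}$$

Let $\bar t$ minimize $\frac12t^T(I+\Lambda)t-(b^0)^Tt$ over $t\ge0$. Then $\bar t=\zeta^0+P\bar\omega$, with $\bar\omega\ge0$ and $\bar\omega_i\bar t_i=0$. We claim that

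$$t\ge\bar t,\qquad\text{and}\qquad \omega_i\le\bar\omega_i\ \text{ whenever } t_i=0.\tag{16}$$

Both claims follow from $(I+\Lambda)(\bar t-t)=\bar\omega-\omega$. At a positive maximum of $\bar t-t$, the left side would be positive while $\bar\omega_i=0$, which is impossible. If $t_i=0$, then $\bar t-t$ attains its maximum $0$ at $i$, so the left side is non-negative there.

Put $\alpha_i=|\zeta_i^1|+\bar t_i$. From (14), (15) and Step 1, $\frac34|\zeta_i^1|\le2\|z_i\|+W_i$. Together with (16), this gives $\alpha_i\le4(\|z_i\|+W_i)$.

The matrix $R=2(2I+\Lambda)^{-1}$ is symmetric and stochastic with positive entries, and $2P=R+RP$. It follows that

$$W\ge R\alpha/8,\qquad (R\bar\omega)_j\le2(P\bar\omega)_j\le2(\bar t_j+\|\zeta_j\|)\le2\alpha_j/\gamma_j.\tag{17}$$

For $\eta>0$, Jensen's inequality and the symmetry of $R$ now give

$$\sum_i\frac{\bar\omega_i}{(R\alpha)_i+\eta}\le\sum_j\frac{(R\bar\omega)_j}{\alpha_j+\eta}\le2\Gamma.\tag{18}$$

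All entries of $R\alpha$ are positive, so we may let $\eta\to0$ on the left.

*Step 4: choice of $\sigma$.* For $\zeta_i\ne0$, let $I_i=\{\sigma:t_i(\sigma)=0\}$. On $I_i$, (9) and (16) give $|s_i|\le2\bar\omega_i/(K\theta)=2\theta\bar\omega_i$. By (15),

$$|\zeta_i^1+\Phi_i|\le\delta_i:=\theta(\|\zeta_i\|+2\bar\omega_i).$$

For $\sigma<\sigma'$ in $I_i$, (14) then implies $\sigma'-\sigma\le3\delta_i/W_i(\sigma)$. There are two cases.

- If $2\bar\omega_i\le\|\zeta_i\|$, then $\delta_i\le2\theta\|\zeta_i\|\le|\zeta_i^1|/2$. Hence $W_i\ge|\Phi_i|\ge|\zeta_i^1|/2$, and $\operatorname{diam}I_i\le12\theta/\gamma_i$.
- Otherwise, $\delta_i\le4\theta\bar\omega_i$, and (17) gives $\operatorname{diam}I_i\le96\,\theta\bar\omega_i/(R\alpha)_i$.

By (18), the diameters sum to at most $204\,\theta\Gamma<\frac13$. So some $\sigma\in[0,\frac13]$ lies in none of the sets $I_i$. For this $\sigma$, Lemma 8 shows that all $t_i>0$. The constraints are then inactive, so $z(\sigma)$ is the equilibrium (8) for $\psi_\sigma$. It lies in the open half-plane $\{t>0\}$ and does not enclose the source. ∎
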